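# The Sample Cost of Turning an Abstract Policy into a Shaping Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

Kamalaruban, Devidze, Cevher and Singla shape an environment using a state abstraction and a good abstract policy, and argue that this takes less knowledge than a potential function. Their method rewrites the environment, whereas a potential preserves the ranking of all policies. We determine the cost of upgrading their prior knowledge to a potential. Consider an MDP with $S$ states, $A$ actions, horizon $H$ and action gap $\delta$, whose optimal policy is known. Finding a potential that makes an agent with horizon $h<H$ act optimally takes

$$\widetilde\Theta\big(S\,(H-h)^2\min\{H,\,A+h\}/\delta^2\big)$$

sampled transitions. The lower bound holds even with one abstract state. The rate is not monotone in $h$. With few actions, guiding a greedy agent is $H$ times cheaper than estimating the value function. At $h=H/2$, knowing the optimal policy saves only a constant factor. We also determine the worst-case cost under model-irrelevant and $Q^*$-irrelevant abstractions, and show that the two can differ by a factor of order $H$.

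## 1 Introduction

An expert can speed up a reinforcement learning (RL) agent by shaping its training environment. The classical tool is potential-based reward shaping, which adds $\gamma\Psi(s')-\Psi(s)$ to the reward and leaves the ranking of policies unchanged [2]. A standard explanation of its benefit is that a good potential lets the agent plan over a shorter horizon and still act optimally [3, 4, 5]. The usual choice of $\Psi$ is an estimate of the optimal value function $V^*$.

Kamalaruban et al. [1] proposed an alternative for large state spaces. Their expert holds a $V^*$-irrelevant abstraction $\phi$ and an abstract policy $\pi_\phi$, and changes rewards or dynamics until this policy is optimal by a margin. They motivate the method by the informal claim that $(\phi,\pi_\phi)$ is less knowledge than a potential. A natural improvement would keep the same prior knowledge and output a potential, thereby regaining policy invariance. Lower bounds for value estimation do not rule this out, because potentials far from $V^*$ can induce the right behavior.

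We determine the price of this improvement. The table gives the minimax number of sampled transitions for an abstraction with $k$ abstract states, omitting one logarithmic factor.

| Abstraction supplied with the optimal policy | Samples |
|---|---|
| $V^*$-irrelevant, as in [1] | $S\,(H-h)^2\min\{H,A+h\}/\delta^2$ |
| $Q^*$-irrelevant, $S$ large | $k\,(H-h)^2H/\delta^2$ |
| model-irrelevant | $k\,(H-h)^2\min\{H,A+h\}/\delta^2$ |

The contributions are as follows.

I. We prove a lower bound that is linear in the number of ground states, even when $k=1$. It covers adaptive procedures and potentials of any magnitude (Theorem 1).

II. We match it with an algorithm. For bounded $A$ and $h$, this improves the $SH^3/\delta^2$ cost of policy evaluation to $SH^2/\delta^2$ (Theorem 2).

III. We settle the worst-case cost for the two stronger types of abstraction (Theorem 3). We also show that the saving over policy evaluation disappears without an action gap (Theorem 4).

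The closest earlier work is by Cheng et al. [5]. They study an equivalent short-horizon problem and bound its bias in terms of the quality of a given potential, as did Ng [3]. Sowerby et al. [6] design rewards for a short horizon and a large action gap by linear programming, with known dynamics. Potentials obtained from abstract models are studied in [7, 8]. Sample complexity has been studied for value estimation [9, 10, 11], and for inverse RL, where the reward need not come from a potential [12]. We know of no earlier lower bound for finding a useful potential. Our algorithm builds on the primal-dual methods of [13, 14] and the total-variance argument of [9]. Our hard instances use the slowly mixing state of [9] as a component.

## 2 Problem Statement

**Setup.** Let $M=(\mathcal S,\mathcal A,T,R,\gamma)$ be an MDP with $S$ states, $A$ actions, rewards in $[0,1]$ and horizon $H=1/(1-\gamma)$. We write $T_{s,a}$ for the next-state distribution, and $T_{s,a}W$ for the mean of a function $W$ under it. A deterministic policy $\pi$ is *optimal with margin $\delta$* if

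$$Q^*(s,\pi(s))\ge Q^*(s,a)+\delta\qquad\text{for all } s \text{ and all } a\ne\pi(s).$$

The expert knows $R$, $\gamma$, $\delta$, a map $\phi$ from $\mathcal S$ onto $k$ abstract states, and an abstract policy $\pi_\phi$. It is promised that $\pi=\pi_\phi\circ\phi$ is optimal in $M$ with margin $\delta$. The expert does not know $T$. It may query pairs $(s,a)$ adaptively, and each query returns an independent draw from $T_{s,a}$.

The agent plans with a known discount $\lambda\in[0,\gamma)$, that is, with horizon $h=1/(1-\lambda)$. Given a potential $\Psi:\mathcal S\to\mathbb R$, it faces the MDP

$$M^{\Psi}=(\mathcal S,\mathcal A,T,R^\Psi,\lambda),\qquad R^\Psi(s,a)=R(s,a)+\gamma T_{s,a}\Psi-\Psi(s).$$

The case $h=1$ is a greedy agent.

**Objective.** We call $\Psi$ *guiding* if $\pi$ is optimal in $M^\Psi$ with margin $\delta/2$. A guiding potential gives the transfer guarantee sought in [1]. Indeed, a policy that is $\epsilon$-optimal at every state of $M^\Psi$ deviates from $\pi$ with probability at most $2\epsilon/\delta$ at each state. It therefore loses at most $2H^2\epsilon/\delta$ in $M$.

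Let $N_V$ be the least worst-case expected number of queries among procedures that return a guiding potential with probability at least $1-p$ on every instance.

Our lower bounds hold for a weaker goal. Say that $\Psi$ *succeeds* if $\pi$ is the unique optimal policy of $M^\Psi$, and *fails* otherwise. Failure means that some optimal policy of $M^\Psi$ loses at least $\delta$ at a state of $M$.

Unless stated otherwise, we assume

$$A\ge2,\qquad H\ge2,\qquad 0<\delta\le\tfrac12,\qquad 0<p\le\tfrac1{100},\qquad H-h\ge256\,\delta. \tag{1}$$

The last condition is necessary up to its constant: by Eq. (4) below, $\Psi=0$ is guiding when $H-h\le\delta/2$. The constants $c,C>0$ and those hidden in asymptotic notation are absolute.

## 3 Our Approach

Section 3.1 reduces the problem to linear inequalities. Section 3.2 constructs hard environments and proves the lower bound. Section 3.3 constructs a potential that attains it.

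### 3.1 High-level Ideas

We use the exact versions of the three types of abstraction in [1], which go back to [15].

**Definition 1.** An abstraction $\phi$ is

1. *model-irrelevant* if $R(s,a)$ and the law of $\phi(s')$ under $s'\sim T_{s,a}$ depend only on $(\phi(s),a)$;
2. *$Q^*$-irrelevant* if $Q^*(s,a)$ depends only on $(\phi(s),a)$;
3. *$V^*$-irrelevant* if some optimal policy has the form $\pi_\phi\circ\phi$.

Only the third property is assumed in this section.

Let $r(s)=R(s,\pi(s))$, and let $P$ be the transition matrix of $\pi$. Put $\kappa=1-h/H$ and $G=(I-\lambda P)^{-1}$. The matrix $G$ is nonnegative and has row sums $h$. To each potential associate

$$\rho=\frac{\lambda r+(\gamma-\lambda)\Psi}{\gamma},\qquad W=G\rho. \tag{2}$$

The map $\Psi\mapsto\rho$ is a bijection that does not involve $T$.

Set $U=r+\gamma PW-\Psi$. Since $\lambda PW=W-\rho$, we have $\lambda U=\gamma(W-\Psi)$. Hence

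$$R^\Psi(s,a)+\lambda T_{s,a}U=R(s,a)+\gamma T_{s,a}W-\Psi(s).$$

At $a=\pi(s)$ the right side equals $U(s)$, so $U$ is the value of $\pi$ in $M^\Psi$. The advantage of $\pi(s)$ over $a$ in $M^\Psi$ is therefore

$$g_W(s,a)=r(s)-R(s,a)+\gamma\,(T_{s,\pi(s)}-T_{s,a})W. \tag{3}$$

By the Bellman optimality criterion, $\Psi$ succeeds exactly when $g_W(s,a)>0$ for all $s$ and $a\ne\pi(s)$. It is guiding exactly when all these numbers are at least $\delta/2$.

The choice $\Psi=V^*$ gives $\rho=V^*-\lambda PV^*$ and $W=V^*$. In general, then,

$$\gamma(W-V^*)=\kappa\,(G/h)(\Psi-V^*), \tag{4}$$

where $G/h$ is a stochastic matrix. In particular,

$$\|\Psi-V^*\|_\infty\le\frac{\delta}{4\kappa}\quad\Longrightarrow\quad\Psi\text{ is guiding}. \tag{5}$$

The expert thus has two routes.

1. It can estimate $V^*$ and use (5). This route gives the term $H$ in $\min\{H,A+h\}$.
2. It can find any $W$ with large gaps (3), and then find a $\rho$ that nearly produces this $W$. These steps give the terms $A$ and $h$, respectively.

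The lower bound has one family of environments for each step of the second route. In both families, the first route is expensive too.

### 3.2 Construction of the Hard Environments

Set

$$\eta=\frac{8\delta}{H},\qquad t=\frac{16\eta}{\kappa}=\frac{128\,\delta}{H-h}\le\frac12,\qquad \alpha=\frac1{H-1}.$$

**Common structure.** There are absorbing states $\top$ and $\bot$, a state $o$, and $J$ disjoint groups of states called *gadgets*. Any remaining states are absorbing copies of $\bot$. The policy $\pi$ always takes action 1. This action earns $1$ at $\top$, $1/2$ at $\bot$ and its copies, and $3/4$ elsewhere.

The state $o$ and all states named $u$ below are *test states*, at which every action earns $3/4$. All other states are *passive*: each action $a\neq1$ has the same transition as action 1 and earns $\delta$ less. At $o$, action 1 leads to $\top$ and the other actions lead to $\bot$.

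Write $\langle s\rangle$ for the point mass at $s$, and define

$$L(x)=\tfrac{1+x}2\langle\top\rangle+\tfrac{1-x}2\langle\bot\rangle .$$

For $|x|,|x'|\le1/2$, comparison with the $\chi^2$ divergence gives

$$\mathrm{KL}\big(L(x)\,\|\,L(x')\big)\le \frac{(x-x')^2}{1-x'^2}\le2(x-x')^2. \tag{6}$$

Gadget $j$ carries a hidden label $\xi_j$. The label is either $0$ or a pair $(\sigma,i)$, with a *sign* $\sigma\in\{+,-\}$ and a *location* $i$. Within a gadget, put $\theta=0$ for label $0$ and $\theta=\sigma t$ otherwise. Every gadget contains a passive state $y$ with transition

$$T_{y,a}=(1-\alpha)\langle y\rangle+\alpha L(\theta).$$

The rewards do not depend on the labels.

**True values.** Let $v=(V^\pi-3H/4)/(H/4)$. Then $v(\top)=1$, $v(\bot)=-1$ and $L(x)v=x$. At gadget states, $v=\gamma Pv$. Since $\gamma\alpha=1-\gamma$, this gives $v(y)=\theta/2$.

Passive states have action gap $\delta$. As $\gamma\ge1/2$, the policy $\pi$ is optimal with margin $\delta$ provided that

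$$(T_{s,1}-T_{s,a})v\ge\eta\qquad\text{for all test states } s \text{ and } a\ne1. \tag{7}$$

This holds at $o$.

**The agent's values.** Fix any $\Psi$. By (2), the numbers $W(\top)=h\rho(\top)$ and $W(\bot)=h\rho(\bot)$ do not depend on the labels. If $W(\top)\le W(\bot)$, then $\Psi$ fails at $o$ on every instance.

Otherwise, let $w$ be the increasing affine rescaling of $W$ with $w(\top)=1$ and $w(\bot)=-1$. Then $w=\tilde\rho+\lambda Pw$ for a vector $\tilde\rho$ determined by $\Psi$ alone. By (3), success requires

$$(T_{s,1}-T_{s,a})w>0\qquad\text{for all test states } s \text{ and } a\neq1. \tag{8}$$

At $y$ we have

$$w(y)=\frac{\tilde\rho(y)+\lambda\alpha\theta}{1-\lambda+\lambda\alpha}=c_j+\frac{h-1}{H+h-2}\,\theta,$$

where $c_j$ is determined by $\Psi$. The error $e=w(y)-v(y)$ therefore satisfies

$$e=c_j-\beta\theta,\qquad \beta=\frac{H-h}{2(H+h-2)}\ge\frac\kappa4,\qquad \beta t\ge4\eta. \tag{9}$$

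Thus the expert controls the intercept of this error, but no choice of $\Psi$ changes its slope in $\theta$.

**Family 1: a hidden action.** A gadget consists of $y,u^+,u^-$. The locations are the actions $2,\dots,A$. For $a\ne1$, set

$$\begin{aligned}
T_{u^+,1}&=\langle y\rangle, & T_{u^+,a}&=L(\ell^+_a),\\
T_{u^-,1}&=L(0), & T_{u^-,a}&=\tfrac12\langle y\rangle+\tfrac12L(\ell^-_a).
\end{aligned}$$

Here $\ell_a^\sigma=t/2-2\eta$ if the label is $(\sigma,a)$, and $\ell^\sigma_a=-t/2-2\eta$ otherwise. For both signs and every label, $\sigma\theta/2-\ell_a^\sigma\ge2\eta$. This proves (7).

**Family 2: a hidden offset, for $h\ge2$.** A gadget consists of $y,z,u^+,u^-$, and there is only one location. Define

$$D_\theta=\tfrac12\langle y\rangle+\tfrac12L(-\theta/2),\qquad\text{so that}\qquad D_\theta v=0,\quad D_\theta w=e/2. \tag{10}$$

With $\alpha'=1/(h-1)$, the passive state $z$ has transition $(1-\alpha')\langle z\rangle+\alpha'D_\theta$. For $a\ne1$, set

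$$T_{u^+,1}=\langle z\rangle,\quad T_{u^+,a}=L(-\eta),\qquad T_{u^-,1}=L(\eta),\quad T_{u^-,a}=\langle z\rangle.$$

Since $v(z)=0$, condition (7) holds. Here the true value of $z$ does not depend on the label, but its value to the agent does.

**Theorem 1.** Let $S\ge7$. For every $1\le k\le S$,

$$N_V\ \ge\ c\,\frac{S\,(H-h)^2\min\{H,A+h\}}{\delta^2}\,\log\frac Sp .$$

The bound holds even if the output is only required to succeed.

*Proof.* Take $J=\lfloor(S-3)/4\rfloor$ and any fixed $\phi$, with $\pi_\phi\equiv1$. We verify the two hypotheses of Lemma 1 in the Appendix.

First, we show that each $\Psi$ fails for one whole sign in each gadget. This is immediate if $W(\top)\le W(\bot)$, so assume otherwise.

In Family 1 with label $(+,a)$, condition (8) at $(u^+,a)$ says $e>-2\eta$. By (9), this forces $c_j>0$. With label $(-,a)$, condition (8) at $(u^-,a)$ says $e<2\eta$, which forces $c_j<0$.

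In Family 2, we have $\lambda\alpha'=1-\lambda$, and so

$$w(z)=\tfrac h2\tilde\rho(z)+\tfrac12D_\theta w=c'_j-\beta\theta/4,$$

where $c_j'$ is determined by $\Psi$. Condition (8) says $|w(z)|<\eta$. By (9), this forces $c'_j>0$ when $\theta=t$, and $c'_j<0$ when $\theta=-t$.

In both families, then, there is a sign $\sigma_j(\Psi)$ such that $\Psi$ fails whenever $\xi_j$ has this sign, whatever the location and the other labels.

Second, we bound the information in one query. Compare label $0$ with label $(\sigma,i)$, and average the KL divergence over $i$. By (6), the result is at most

- $2\alpha t^2\le4t^2/H$ at $y$;
- $2t^2/(A-1)\le4t^2/A$ at a test state of Family 1;
- $\alpha't^2/4\le4t^2/h$ at $z$.

It is zero elsewhere. Lemma 1 therefore applies with $\mathcal I=4t^2/\min\{H,A\}$ for Family 1, and with $\mathcal I=4t^2/h$ for Family 2.

Use Family 2 if $h>\min\{H,A\}$, which implies $h>2$, and Family 1 otherwise. Since $\max\{\min\{H,A\},h\}\ge\frac12\min\{H,A+h\}$, we obtain

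$$N_V\ge\frac{J\min\{H,A+h\}}{72\,t^2}\log\frac{J}{24p}.$$

Finally, $S\le10J$ and $J/(24p)\ge4$, so $\log(S/p)\le5\log(J/(24p))$. Substituting the value of $t$ completes the proof. ∎

### 3.3 Construction of $\Psi$

If $A+h\ge H/2$, we estimate $V^*=V^\pi$ to accuracy $\delta/(4\kappa)$ by Lemma 2 and return the estimate. Otherwise we take two steps.

1. Define the affine functions
$$f_{s,a}(W)=R(s,a)+\gamma T_{s,a}W-W(s)+\delta\,\mathbf 1\{a\ne\pi(s)\}.$$
Using Lemma 3, find $\overline W\in[0,H]^{\mathcal S}$ such that, for all $s$ and $a$,
$$f_{s,a}(\overline W)\le\delta/8,\qquad f_{s,\pi(s)}(\overline W)\ge-\delta/8. \tag{11}$$

2. Draw $n$ fresh samples from each row of $P$, and let $\widehat P$ be the empirical matrix. Return
$$\Psi=\frac{\gamma\rho-\lambda r}{\gamma-\lambda},\qquad\text{where}\quad\rho=\overline W-\lambda\widehat P\,\overline W .$$

The vector $\overline W$ may differ from $V^*$ by order $\delta H$. Its small Bellman residual is nevertheless enough to control the variance of the second step.

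**Theorem 2.** With probability at least $1-p$, this construction returns a guiding potential. Its number of queries is at most

$$C\,\frac{S\,(H-h)^2\min\{H,A+h\}}{\delta^2}\,\log\frac{SA}p .$$

*Proof.* Suppose first that $A+h\ge H/2$. The output is guiding by (5). Lemma 2 uses $O(SH(H-h)^2\delta^{-2}\log(S/p))$ queries, and $H\le2\min\{H,A+h\}$.

Now suppose that $A+h<H/2$. By Lemma 3, Step 1 attains (11) with probability $1-p/2$ using $O(SAH^2\delta^{-2}\log(SA/p))$ queries. Condition on such a $\overline W$. For $a\ne\pi(s)$,

$$g_{\overline W}(s,a)=f_{s,\pi(s)}(\overline W)-f_{s,a}(\overline W)+\delta\ge3\delta/4.$$

By (3), it suffices to show that $W=G\rho$ satisfies $\|W-\overline W\|_\infty\le\delta/8$. We have

$$W-\overline W=\lambda G(P-\widehat P)\overline W. \tag{12}$$

Let $\nu=P(\overline W^2)-(P\overline W)^2$ be the vector of one-step variances, with squares taken coordinatewise. By (11), the vector $\overline W-P\overline W$ is within $\delta/8$ of $r-(1-\gamma)P\overline W$. The latter has entries in $[-1,1]$, so $\|\overline W-P\overline W\|_\infty\le2$. It follows that $(P\overline W)^2\ge\overline W^2-4H$, and hence

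$$\nu\le-(I-\lambda P)(\overline W^2)+(1-\lambda)P(\overline W^2)+4H.$$

Applying $G$ gives

$$G\nu\le H^2+4hH\le5H^2.$$

Each coordinate $s$ of (12) is a sum of independent centered variables, each bounded in absolute value by $hH/n$. Their total variance is at most

$$\frac1n\sum_{s'}G(s,s')^2\nu(s')\le\frac hn(G\nu)(s)\le\frac{5hH^2}n.$$

Bernstein's inequality and a union bound give

$$\mathbb P\big(\|W-\overline W\|_\infty>\delta/8\big)\le2S\exp\Big(-\frac{n\delta^2}{704\,hH^2}\Big).$$

This is at most $p/2$ for $n=\lceil704\,hH^2\delta^{-2}\log(4S/p)\rceil$. The two steps together use $O(S(A+h)H^2\delta^{-2}\log(SA/p))$ queries. Since $H\le2(H-h)$ in this case, the theorem follows. ∎

Theorems 1 and 2 differ only in the argument of the logarithm. They agree up to a constant whenever $A$ is at most a fixed power of $S/p$.

## 4 Practical Considerations

We now examine how the cost changes with the expert's knowledge and with the agent.

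**The Value of Knowing the Policy.** Let $H\ge256$, and let $A$ be bounded. Without prior knowledge, $O(SAH^3\epsilon^{-2}\log(SA/p))$ queries estimate $Q^*$ to uniform accuracy $\epsilon\in(0,1)$ with probability $1-p$ [9]. By (5), taking $\epsilon=\delta/4$ yields a potential that is guiding for every $h<H$. At $h=H/2$, Theorem 1 requires the same order of queries even when $(\phi,\pi_\phi)$ is given. For this agent, the prior knowledge saves at most a constant factor.

**Annealed Horizons.** The agent of [5] increases its discount during training. For $H\ge256$, a single potential that is guiding for all $h\in[1,H)$ costs $\Theta(SH^3\delta^{-2}\log(S/p))$ queries, for any $A$. The lower bound is Theorem 1 at $h=H/2$, and the upper bound follows from (5) and Lemma 2. So a cheap potential for a greedy agent cannot in general be kept as the agent's horizon grows.

**Stronger Abstractions.** Define $N_{\rm model}$ and $N_Q$ like $N_V$, with the further promise that $\phi$ is model-irrelevant or $Q^*$-irrelevant, respectively. Both promises reduce the estimation of $V^*$ to a problem with $k$ states. For finding a potential, they can differ by a factor of order $H$.

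**Theorem 3.** Let $7\le k\le S$, and put $B=k(H-h)^2/\delta^2$. Then

$$c\,B\min\{H,A+h\}\log\frac kp\ \le\ N_{\rm model}\ \le\ C\,B\min\{H,A+h\}\log\frac{kA}p .$$

Moreover, $N_Q\le CBH\log(k/p)$. If $S\ge BH$, then also $N_Q\ge cBH\log(k/p)$.

**Environments without a Margin.** One might drop the margin assumption and ask only for near-optimal behavior. A cubic dependence on the horizon is then unavoidable, even for a greedy agent with two actions.

**Theorem 4.** Let $S\ge7$, $A\ge2$, $H\ge2$, $p\le1/100$ and $0<\epsilon\le(H-h)/512$. Suppose that $\pi$ is only promised to be optimal. Consider a procedure that, with probability at least $1-p$, returns a $\Psi$ such that every optimal policy of $M^\Psi$ is $\epsilon$-optimal at every state of $M$. Its worst-case expected number of queries is at least

$$c\,\frac{SH(H-h)^2}{\epsilon^2}\log\frac Sp .$$

Theorems 3 and 4 are proved in the Appendix.

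## 5 Conclusions

An abstraction with its optimal policy is provably less knowledge than a potential that shortens the horizon. The framework of [1] therefore cannot be made potential-based, in this sense, at a sample cost independent of the number of ground states. A $Q^*$-irrelevant abstraction is enough to remove that dependence. When there are few actions and the agent's horizon is short, a guiding potential is also much cheaper than an accurate value function.

These results concern the use of potentials to shorten planning, and do not address their effect on exploration. We leave open the gap between $\log(S/p)$ and $\log(SA/p)$ for very large action sets, and the exact value of $N_Q$ when $k<S<BH$.

## Appendix A: Auxiliary Lemmas

The first lemma applies the standard change of measure for adaptive sampling [16] to many gadgets at once. We use it in the following form. The KL divergence between the transcripts of a procedure in two environments $T,T'$ equals $\sum_{s,a}\mathbb E_T[n_{s,a}]\,\mathrm{KL}(T_{s,a}\|T'_{s,a})$, where $n_{s,a}$ counts the queries at $(s,a)$ and has finite mean.

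**Lemma 1.** Consider instances indexed by labels $\xi_1,\dots,\xi_J\in\{0\}\cup(\{+,-\}\times\{1,\dots,m\})$, all giving the expert the same input. The transitions out of gadget $j$ depend only on $\xi_j$, and all other transitions are fixed. Suppose that:

1. every $\Psi$ determines signs $\sigma_j(\Psi)$ such that $\Psi$ fails whenever some $\xi_j$ has sign $\sigma_j(\Psi)$;
2. for each sign $\sigma$ and each pair $(s,a)$ in a gadget, $\frac1m\sum_i\mathrm{KL}\big(T^0_{s,a}\|T^{(\sigma,i)}_{s,a}\big)\le\mathcal I$, where superscripts denote the gadget's label.

If a procedure fails with probability at most $p\le1/3$ on every instance, then on some instance its expected number of queries is at least

$$\frac{J}{9\mathcal I}\log\frac J{24p}.$$

*Proof.* We may assume that all expected query counts are finite. Draw the labels independently, with sign uniform on $\{0,+,-\}$ and a uniform location. Let $\mathbb P_{j,\sigma}$ be the joint law of the transcript and the labels other than $\xi_j$, given that $\xi_j$ has sign $\sigma$. The transcript includes the output $\Psi$.

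Let $E_{j,\sigma}$ be the event that $\sigma_j(\Psi)=\sigma$ and that no $\xi_{j'}$ with $j'\ne j$ has sign $\sigma_{j'}(\Psi)$. As $j$ and $\sigma\in\{+,-\}$ vary, the events $E_{j,\sigma}\cap\{\xi_j\text{ has sign }\sigma\}$ are disjoint, and each implies failure. Hence

$$\sum_{j}\sum_{\sigma=\pm}\mathbb P_{j,\sigma}(E_{j,\sigma})\le3p.$$

Success implies $E_{j,+}\cup E_{j,-}$. So for each $j$ there is a sign $\sigma$ with $\mathbb P_{j,0}(E_{j,\sigma})\ge(1-p)/2\ge1/3$. Fix this sign and put $q_j=\mathbb P_{j,\sigma}(E_{j,\sigma})$. Data processing gives

$$\mathrm{KL}(\mathbb P_{j,0}\|\mathbb P_{j,\sigma})\ge\frac13\log\frac1{q_j}-\log2=\frac13\log\frac1{8q_j}.$$

Let $n_j$ count the queries in gadget $j$. Condition on the other labels, use convexity of KL in its second argument to average over the location, and apply the change of measure. By the second hypothesis,

$$\mathrm{KL}(\mathbb P_{j,0}\|\mathbb P_{j,\sigma})\le\mathcal I\,\mathbb E[n_j\mid\xi_j=0]\le3\mathcal I\,\mathbb E[n_j].$$

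Sum over $j$. Since $\sum_jq_j\le3p$, Jensen's inequality gives

$$3\mathcal I\,\mathbb E\sum_jn_j\ge\frac J3\log\frac J{24p}.$$

Some instance attains at least the average. ∎

The rate in the next lemma is known up to logarithmic factors [9, 10]. We include a short proof of the form we need.

**Lemma 2.** Consider a Markov reward process with $d$ states, known rewards in $[0,1]$ and horizon $H$. For $0<\epsilon\le H$, its value function can be estimated to uniform accuracy $\epsilon$, with probability $1-p$, from $O(dH^3\epsilon^{-2}\log(d/p))$ queries.

*Proof.* Put $m=\lceil8H^2\epsilon^{-2}\log(4d/p)\rceil$. For each state, draw a list of $b=\lceil2mH\rceil$ successors.

For a given starting state, simulate $m$ rollouts. At each step, stop with probability $1/H$ and return $H$ times the current reward. Otherwise move to the next unused successor in the current state's list. Average the $m$ returns. Rewind the lists before treating the next starting state.

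With infinite lists, the $m$ returns would be independent, unbiased and in $[0,H]$. By Hoeffding's inequality, their mean would err by more than $\epsilon$ with probability at most $2e^{-2m\epsilon^2/H^2}$. A finite list runs out only if the first $b$ stopping decisions contain fewer than $m$ stops. By the Chernoff bound, this has probability at most $e^{-m/4}$. A union bound over starting states completes the proof. ∎

The next lemma is a high-probability version of the box-simplex method of Jin and Sidford [13], applied to our constraints.

**Lemma 3.** A vector $\overline W\in[0,H]^{\mathcal S}$ satisfying (11) can be found with probability $1-p$ from $O(SAH^2\delta^{-2}\log(SA/p))$ queries.

*Proof.* We use two standard regret bounds.

- Exp3.P, run for $n$ rounds on $m$ arms with gains in $[0,1]$, has regret at most $5.15\sqrt{nm\log(m/q)}$ with probability $1-q$. The gains may be chosen adaptively [17, Section 3.2].
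- Projected online gradient descent, on a convex set of diameter $D$ with gradients of norm at most $\Lambda$, has regret at most $D\Lambda\sqrt n$ when its step size is $D/(\Lambda\sqrt n)$ [18].

List the $m=S(A+1)$ functions $f_{s,a}$ and $-f_{s,\pi(s)}$ as $f_1,\dots,f_m$. The margin assumption gives $f_i(V^*)\le0$ for all $i$.

Replacing $T_{s,a}W$ by $W(s')$, for one draw $s'\sim T_{s,a}$, gives an unbiased affine estimate of $f_i$. On $[0,H]^{\mathcal S}$ its absolute value is at most $2H$, and its gradient has Euclidean norm at most 2. For the analysis, draw an independent estimate $\hat f_{\tau,i}$ for each round $\tau\le n$ and each $i$.

Start from $W_1=0$. In round $\tau$, Exp3.P selects an index $i_\tau$, where arm $i$ has gain $(\hat f_{\tau,i}(W_\tau)+2H)/(4H)$. Only $\hat f_{\tau,i_\tau}$ is observed, at the cost of one query. Obtain $W_{\tau+1}$ by a gradient step on $\hat f_{\tau,i_\tau}$, projected onto $[0,H]^{\mathcal S}$.

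Put $\ell=\log(3m/p)$. With probability $1-p$, the following hold simultaneously for all $i$:

$$\begin{aligned}
\textstyle\sum_\tau f_i(W_\tau)&\le\textstyle\sum_\tau\hat f_{\tau,i}(W_\tau)+4H\sqrt{2n\ell},\\
\textstyle\sum_\tau\hat f_{\tau,i}(W_\tau)&\le\textstyle\sum_\tau\hat f_{\tau,i_\tau}(W_\tau)+21H\sqrt{nm\ell},\\
\textstyle\sum_\tau\hat f_{\tau,i_\tau}(W_\tau)&\le\textstyle\sum_\tau\hat f_{\tau,i_\tau}(V^*)+2H\sqrt{Sn},\\
\textstyle\sum_\tau\hat f_{\tau,i_\tau}(V^*)&\le4H\sqrt{2n\ell}.
\end{aligned}$$

The middle two lines are the regret bounds. The first and last follow from Azuma's inequality, because $W_\tau$ and $i_\tau$ are independent of the samples of round $\tau$. The last also uses $f_{i_\tau}(V^*)\le0$.

Let $\overline W$ be the average of the $W_\tau$. Adding the four lines gives $f_i(\overline W)\le35H\sqrt{m\ell/n}$ for all $i$. This is at most $\delta/8$ for some $n=O(mH^2\ell/\delta^2)$. ∎

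**Proof of Theorem 3.**

*Model-irrelevant abstractions.* Querying one representative of each class simulates the quotient MDP. It has $k$ states, and $\pi_\phi$ is optimal in it with margin $\delta$. Apply Theorem 2 there and compose the resulting potential with $\phi$. The vector $W$ in (2) is then the lift of its counterpart in the quotient, so the gaps (3) are unchanged. This proves the upper bound.

For the lower bound, use the $k$-state instances of Theorem 1 with one class per state. Add $S-k$ copies of $\bot$ to the class of $\bot$. This fixed abstraction is model-irrelevant for every choice of labels, and the proof of Theorem 1 applies unchanged.

*Upper bound on $N_Q$.* Here $V^*=V_\phi\circ\phi$ for some $V_\phi$. Choose a representative $s_x$ of each class $x$. The Bellman equations at these states read

$$V_\phi(x)=r(s_x)+\gamma\sum_{x'}P\big(s_x,\phi^{-1}(x')\big)V_\phi(x').$$

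Thus $V_\phi$ is the value of a $k$-state Markov reward process that we can sample. Apply Lemma 2 with $\epsilon=\delta/(4\kappa)$, and then (5).

*Lower bound on $N_Q$.* Use the common structure of Section 3.2, with $J=k-5$ gadgets and $m=\lceil H/t^2\rceil$ locations. A gadget consists of $y$ and test states $u_i^+,u_i^-$ for $i\le m$. This needs $3+J(2m+1)\le BH\le S$ states. Under label $0$, set, for $a\ne1$,

$$T_{u_i^+,1}=L(0),\quad T_{u_i^+,a}=L(-\eta),\qquad T_{u_i^-,1}=L(\eta),\quad T_{u_i^-,a}=L(0).$$

Under label $(\sigma,i)$, replace $L(0)$ by $D_\theta$ at the single state $u_i^\sigma$.

By (10), $D_\theta v=L(0)v=0$. So (7) holds, and the replacement changes no $Q^*$-value at a test state. Form one class from all states $u_i^+$ of all gadgets, and one from all states $u_i^-$. Put $\bot$ and its copies in one class, and give $\top$, $o$ and each $y$ their own classes. This fixed abstraction has $k$ classes and is $Q^*$-irrelevant on every instance.

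By (8) and (10), success requires $e>-2\eta$ under label $(+,i)$, and $e<2\eta$ under label $(-,i)$. These are the conditions of Family 1, so the first hypothesis of Lemma 1 holds. Also,

$$\mathrm{KL}\big(L(0)\|D_\theta\big)=\log2+\mathrm{KL}\big(L(0)\|L(-\theta/2)\big)\le1.$$

Each test state is affected by only one location, so its averaged divergence is at most $1/m\le t^2/H$. Lemma 1 therefore applies with $\mathcal I=4t^2/H$ and gives the stated bound. ∎

**Proof of Theorem 4.**

Use the common structure with $J=\lfloor(S-3)/4\rfloor$, a penalty of $1/2$ in place of $\delta$ at passive states, and

$$\eta=\frac{16\epsilon}H,\qquad t=\frac{16\eta}\kappa=\frac{256\,\epsilon}{H-h}\le\frac12.$$

Equations (8) and (9) remain valid. A gadget consists of $y,u^+,u^-$ and has one location. For $a\ne1$, set

$$\begin{aligned}
T_{u^+,1}&=(1-\alpha)\langle u^+\rangle+\alpha\langle y\rangle, &
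T_{u^+,a}&=(1-\alpha)\langle u^+\rangle+\alpha L(\theta/2-\eta),\\
T_{u^-,1}&=(1-\alpha)\langle u^-\rangle+\alpha L(\theta/2+\eta), &
T_{u^-,a}&=(1-\alpha)\langle u^-\rangle+\alpha\langle y\rangle.
\end{aligned}$$

At both states, $(T_{u,1}-T_{u,a})v=\alpha\eta>0$. Hence $\pi$ is optimal in $M$.

Every optimal policy of $M^\Psi$ takes action 1 at passive states. Suppose that a deterministic optimal policy of $M^\Psi$ deviates at $u^+$ or $u^-$. Its normalized value in $M$ then drops there by $\eta\gamma\alpha/(1-\gamma+\gamma\alpha)=\eta/2$, which is a loss of $H\eta/8=2\epsilon$. A deviation at $o$ loses $\gamma H/2>\epsilon$. So a potential that meets the requirement of the theorem must make $\pi$ uniquely optimal.

By (8), this requires $|e|<\eta$. By (9), it forces $c_j>0$ when $\theta=t$, and $c_j<0$ when $\theta=-t$. By (6), each query has divergence at most $2\alpha t^2\le4t^2/H$. Lemma 1 with $\mathcal I=4t^2/H$ completes the proof. ∎
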